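# Learning the Virtual Transition: The Minimax Cost of an Unknown Pairing in Linear-Gaussian TD Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual-transition temporal-difference (TD) learning couples the residuals of paired training examples. Its efficiency depends on how well the pairing suits an unknown error covariance. We determine the cost of learning the pairing from the training data.

The setting is linear regression of fixed dimension on $M$ trajectories of length $T$. The input trajectories are independent stationary Gaussian autoregressions. Target errors are Gaussian with separable covariance, independent of the inputs and over time. Their covariance across trajectories is an arbitrary positive-definite matrix. We compete with the best same-time pairing that has a stationary sampling distribution and gives no trajectory more than $\kappa$ times the average weight.

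For $T\gtrsim\kappa\log(MT)$, an estimator computed by convex programming matches this oracle's mean squared error within a factor $1+O(\sqrt{\kappa\log(MT)/T})$. No sparsity, conditioning, reversibility or covariance matching is assumed. The rate is minimax optimal for $T\le M^{1/3}$, and in that range removing the weight restriction forces a factor polynomial in $M$. If some reversible pairing matches the inverse covariance exactly, the minimax factor without any weight restriction tends to exactly $2$ when $\log M\ll T\ll M$.

## 1 Introduction

Training errors in a dynamics dataset are often shared across trajectories. Simulations may use the same mesh, and measurements may come from the same instrument. Virtual-transition TD exploits this dependence by letting one example's residual correct the target of another (Pan et al., 2025). Anonymous (2027) apply the idea to autoregressive PDE models and ask which examples ought to be paired.

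Existing theory evaluates a pairing after it has been chosen. If its weighting is close to the inverse error covariance, TD is nearly as efficient as generalized least squares (GLS). This leaves two difficulties. The covariance has order $M^2$ entries and its sample version is singular when $T\ll M$. Moreover, its inverse need not be close to the weighting of any pairing.

We show that one can nevertheless compete with the best pairing without estimating the covariance. We prove three results, all in the linear-Gaussian model of Assumption 4.1.

First, logarithmically many time steps suffice. For every covariance across trajectories, our estimator is within a factor $1+O(\sqrt{\kappa\log(MT)/T})$ of every stationary same-time transition with weight imbalance at most $\kappa$, once $T\gtrsim\kappa\log(MT)$. The case $\kappa=1$ already includes every doubly stochastic transition without self-pairing, at every discount. The bound holds in all coefficient directions, so it also controls first-order rollout error.

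Second, for $T\le M^{1/3}$ no estimator improves this rate, including its dependence on $\kappa$. In the same range, no estimator is within a bounded factor of the unrestricted oracle for all covariances.

Third, we find the exact cost in the matched model studied by earlier work, where the inverse covariance is itself a reversible TD weighting. With unrestricted weights and $\log M\ll T\ll M$, the minimax ratio to oracle GLS tends to $2$. Giving each trajectory a single partner, its nearest neighbor in residual distance, attains this constant.

## 2 Background and related work

We recall the TD estimator and then compare our problem with other ways of estimating a weighting.

### 2.1 Virtual transitions between trajectories

Let $X_t\in\mathbb R^{M\times p}$ and $Y_t\in\mathbb R^{M\times q}$ hold the inputs and targets at time $t$. A same-time virtual transition draws a trajectory from a distribution $d$ and its partner from a row-stochastic $M\times M$ matrix $P$. With discount $\gamma\in[0,1)$, it induces the weighting $S_P=\operatorname{diag}(d)(I-\gamma P)$. For a weighting $S$, the linear TD fixed point is

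$$\widehat W_S^\top=\Big(\sum_tX_t^\top SX_t\Big)^{-1}\sum_tX_t^\top SY_t. \tag{1}$$

Rescaling $S$ does not change it. Ordinary least squares (OLS) is $\widehat W_I$. If $C$ is the error covariance across trajectories, oracle GLS is $\widehat W_{\rm GLS}=\widehat W_{C^{-1}}$.

When $d$ is stationary for $P$, we have $S_P\mathbf 1=S_P^\top\mathbf 1=(1-\gamma)d$. We therefore define

$$\mathcal S=\{S\ne0:\ S_{ij}\le0\ \text{for }i\ne j,\ \ S\mathbf 1=S^\top\mathbf 1\ge0\},$$

$$\mathcal S_\kappa=\{S\in\mathcal S:\ \operatorname{tr}S=M,\ \ \max_iS_{ii}\le\kappa\},\qquad 1\le\kappa\le M. \tag{2}$$

Conversely, any $S\in\mathcal S$ with positive row sums is a multiple of some $S_P$: take $d\propto S\mathbf 1$ and $\gamma$ near one. Thus $\mathcal S$ consists of the stationary TD weightings and their limits. Up to scale, $\mathcal S_M$ is all of $\mathcal S$, and $\mathcal S_1$ contains the default cross-trajectory rule of Anonymous (2027).

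Pan et al. (2025) show that TD equals GLS when $S_P\propto C^{-1}$. Anonymous (2027, Theorem 4.2) treat reversible $P$ satisfying

$$(1-\delta)\lambda C^{-1}\preceq S_P\preceq(1+\delta)\lambda C^{-1}\quad\text{for some }\lambda>0,\ \delta\in[0,1). \tag{3}$$

They bound the conditional covariance of TD by $(1-\delta^2)^{-1}$ times that of GLS. Both results require a transition chosen independently of the errors.

### 2.2 Estimating a weighting from residuals

**Feasible GLS.** Hornstein et al. (2019) estimate a sparse inverse covariance. Bai et al. (2020) threshold a sparse, well-conditioned covariance; under exact sparsity, their efficiency conditions require $M=o(T^2)$. These papers allow non-Gaussian errors, and the latter allows serial correlation. We use a simpler temporal model, but place no structure on $C$ and allow $M$ to be exponential in $T$. Zhang et al. (2024) show that random regressors protect OLS inference against unknown error correlations. We use random inputs to gain efficiency.

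**Sign-constrained precision matrices.** Soloff et al. (2020) and Pavez (2022) estimate M-matrix and Laplacian precisions at rate $\sqrt{\log M/T}$ without sparsity. The former bound depends on the largest correlation. Their loss, the symmetrized Stein loss, weights all directions equally, whereas regression efficiency is dominated by the directions of highest precision. Theorem 4.5 shows that full efficiency is impossible over the matched class. Kelner et al. (2020) remove condition numbers from structure learning on bounded-degree graphs, in part by conditioning on one well-chosen neighbor.

**Ingredients of the estimator.** Our quadratic program is a directed relative of the graph-fitting program of Daitch et al. (2009). Conditioning on nearby observations is the idea behind the approximation of Vecchia (1988). We use cross-fitting (Chernozhukov et al., 2018), with separate folds for separate nuisance estimates as in Newey and Robins (2018). To our knowledge, the resulting oracle inequality and the minimax bounds are new.

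## 3 Learning a virtual transition

Put

$$\eta=\sqrt{\log(MT)/T}.$$

Choose five blocks of $N=\lfloor T/5\rfloor-\lceil\eta T\rceil$ consecutive times, separated by gaps of at least $\eta T$. Index them modulo five. On a given block, let $X^i\in\mathbb R^{N\times p}$ and $Y^i\in\mathbb R^{N\times q}$ be the data of trajectory $i$.

Add a null trajectory $X^0=0$, $Y^0=0$. Pairing with it gives the supervised update. Let $\mathbf e_1,\dots,\mathbf e_M$ be the coordinate vectors and $\mathbf e_0=0$. For each block index $b$, perform four steps, breaking ties by a fixed measurable rule.

1. **Initialize on block $b+1$.** For all $0\le i<j\le M$, regress $Y^i-Y^j$ on $X^i-X^j$. Let $W^{(0)}$ be the fit with the smallest residual sum of squares (RSS), and set $\hat r^2=\mathrm{RSS}/N$.

2. **Fit the transition on block $b+1$.** For $l=0,\dots,L$, where $L=\lceil3\log_2(MT)\rceil$, compute
$$S^{(l)}\in\arg\min_{S\in\mathcal S_\kappa}\sum_t\|S(Y_t-X_tW^{(l)\top})\|_F^2,\qquad W^{(l+1)}=\widehat W_{S^{(l)}}. \tag{4}$$
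Set $\widetilde S=S^{(L)}$.

3. **Reweight on block $b+2$.** The candidate rows for trajectory $i$ are $\mathbf e_i-\mathbf e_j$ for $j\in\{0,\dots,M\}\setminus\{i\}$, together with $\widetilde S_{i:}/\widetilde S_{ii}$ if $\widetilde S_{ii}>0$. For each candidate $\mathbf a$, regress $\sum_j\mathbf a_jY^j$ on $\sum_j\mathbf a_jX^j$ and set $\hat v(\mathbf a)=\mathrm{RSS}/(N-p)$. Row $i$ of $\widehat S_b$ is $\mathbf a/\hat v(\mathbf a)$ for the candidate with the smallest $\hat v$.

4. **Solve on block $b$.** Let $\widehat W_b$ be the fixed point (1) with weighting $\widehat S_b$, or zero if the system is singular.

Let $\overline W=\frac15\sum_b\widehat W_b$. Using $W^{(0)}$ and $\hat r$ from $b=1$, return

$$\widehat W=\begin{cases}\overline W,&\|\overline W-W^{(0)}\|_F\le MT\hat r,\\ W^{(0)},&\text{otherwise.}\end{cases} \tag{5}$$

The second case is a safeguard against rare events. The procedure solves $O(\log(MT))$ convex quadratic programs and $O(M^2)$ small regressions. Its only tuning parameter is $\kappa$.

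Each row of $\widehat S_b$ has the TD form $d_i(\mathbf e_i-\gamma_iP_{i:})$. The discount $\gamma_i\in[0,1]$ may depend on the trajectory, and the learned sampling weights need not be stationary.

## 4 Oracle efficiency and its limits

We give the oracle inequality, transfer it to rollouts, and then show that it is sharp.

### 4.1 Efficiency under a learned transition

**Assumption 4.1 (Linear-Gaussian trajectory model).** Let $M,T\ge2$ and

$$Y_t=X_tW_\star^\top+E_t,\qquad t=1,\dots,T.$$

The $M$ input trajectories are independent stationary Gaussian first-order autoregressions with marginal law $\mathcal N(0,I_p)$ and coefficient matrix $F$, where $\|F\|_2<1$. The errors are independent of the inputs and over time, with

$$\operatorname{vec}(E_t)\sim\mathcal N(0,\Omega\otimes C),\qquad C\succ0,\quad\Omega\succ0,\quad\operatorname{tr}\Omega=1.$$

After whitening, every stable Gaussian first-order autoregression with nondegenerate innovations has this form. The error model replaces the exchangeable block in Assumption A.6 of Anonymous (2027) by an arbitrary $C$.

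Throughout, $c$ and $K$ denote small and large positive constants depending only on $p,q,F,\Omega$. In particular, they do not depend on $M,T,\kappa,C$ or $W_\star$. For an estimator $W'$, define the mean squared error (MSE) matrix

$$\Sigma(W')=\mathbb E\big[\operatorname{vec}(W'^\top-W_\star^\top)\operatorname{vec}(W'^\top-W_\star^\top)^\top\big].$$

The expectation covers both inputs and errors.

**Theorem 4.2 (Oracle inequality for every covariance).** *Under Assumption 4.1, suppose $1\le\kappa\le M$ and $\sqrt\kappa\,\eta\le c$. Then the estimator (5) satisfies*

$$\Sigma(\widehat W)\preceq\Big(1+K\sqrt{\frac{\kappa\log(MT)}T}\Big)\,\Sigma(\widehat W_S)\qquad\text{for every }S\in\mathcal S_\kappa. \tag{6}$$

The bound has no additive remainder. It remains informative when a pairing cancels almost all the noise, so that OLS is worse by an arbitrarily large factor. Taking $S=I$ shows that learning the pairing costs little when no pairing helps.

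The proof is organized around the variances of the rows of $SE_t$. Write

$$\sigma_i(S)=(SCS^\top)_{ii}^{1/2},\qquad V(S)=\frac{\|\sigma(S)\|_2^2}{(\operatorname{tr}S)^2}. \tag{7}$$

The MSE of $\widehat W_S$ is approximately proportional to $V(S)$. An individual row of (4) can overfit badly, since it has $M$ coefficients. Stationarity limits the *total* overfitting across rows (Lemma A.4). Step 3 then reduces the weight of the overfitted rows, and the bound $S_{ii}\le\kappa$ limits the information lost with them.

### 4.2 Consequences for GLS and rollouts

For $p=q$, an initial state $x_0$ and a horizon $H\ge1$, define the first-order rollout risk

$$\mathcal L_H(W')=\mathbb E\Big\|\sum_{k=0}^{H-1}W_\star^{H-1-k}(W'-W_\star)W_\star^kx_0\Big\|_2^2.$$

**Corollary 4.3 (Unknown approximate match and rollout risk).** *Assume the conditions of Theorem 4.2.*

*(a) If some reversible transition satisfies (3) and has a positive multiple of $S_P$ in $\mathcal S_\kappa$, then*
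$$\Sigma(\widehat W)\preceq\frac{1+K\sqrt\kappa\,\eta}{1-\delta^2}\,\Sigma(\widehat W_{\rm GLS}).$$

*(b) If $p=q$, then for every $x_0$ and $H$,*
$$\mathcal L_H(\widehat W)\le(1+K\sqrt\kappa\,\eta)\inf_{S\in\mathcal S_\kappa}\mathcal L_H(\widehat W_S).$$

*Proof.* For (a), average the conditional bound following (3) over the inputs and apply (6). For (b), $\mathcal L_H(W')=\operatorname{tr}(Q\,\Sigma(W')\,Q^\top)$ for a matrix $Q$ that does not depend on the estimator. □

In part (a), the matching transition only has to exist. It need not be known.

### 4.3 Optimality of the rate

Hold $F$ and $\Omega$ fixed and define the minimax ratio

$$\mathcal R_\kappa=\inf_{W'}\ \sup_{C\succ0,\ W_\star}\ \frac{\operatorname{tr}\Sigma(W')}{\inf_{S\in\mathcal S_\kappa}\operatorname{tr}\Sigma(\widehat W_S)}.$$

The outer infimum is over all measurable estimators, whether or not they use TD.

**Theorem 4.4 (Minimax lower bounds).** *Under Assumption 4.1, let $K\le T\le M^{1/3}$.*

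*(a) If $1\le\kappa\le M^{1/3}$, then $\mathcal R_\kappa\ge1+c\min\{1,\sqrt{\kappa\log M/T}\}$.*

*(b) With unrestricted weights, $\mathcal R_M\ge cM^{1/6}$.*

Together, Theorems 4.2 and 4.4 give

$$\mathcal R_\kappa=1+\Theta\Big(\sqrt{\frac{\kappa\log M}T}\Big)\qquad\text{for }K\kappa\log M\le T\le M^{1/3}. \tag{8}$$

In the range of part (a), the oracle can be matched asymptotically if and only if $T/(\kappa\log M)\to\infty$.

### 4.4 Exact matching with unrestricted weights

Call $C$ *matched* if $C^{-1}\in\mathcal S$. Up to limits, these are the covariances whose inverses are reversible TD weightings. For them, the polynomial cost in Theorem 4.4(b) falls to a constant.

**Theorem 4.5 (The sharp factor two).** *Under Assumption 4.1, the following hold.*

*(a) If $\eta\le c$ and $C$ is matched, the estimator (5) with $\kappa=1$ satisfies*
$$\Sigma(\widehat W)\preceq(2+K\eta)\,\Sigma(\widehat W_{\rm GLS}).$$
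*This remains true if Step 2 is omitted and only single-partner rows are used.*

*(b) If $T\ge K$, every estimator $W'$ satisfies*
$$\sup_{C\text{ matched},\ W_\star}\ \frac{\operatorname{tr}\Sigma(W')}{\operatorname{tr}\Sigma(\widehat W_{\rm GLS})}\ge2-K(T/M)^{1/6}-KT^{-1/2}.$$

Hence the minimax ratio over matched covariances tends to $2$ whenever $\log M\ll T\ll M$.

The constant has a simple interpretation. Each edge of the oracle's pairing graph contributes information at both endpoints. A spanning-tree argument shows that nearest neighbors always recover half of the total. The other half can be concentrated at a hub whose partners cannot be identified.

## 5 Conclusion

In the linear-Gaussian trajectory model, the choice of pairing can be left to the data. Logarithmically many time steps suffice to compete with every balanced stationary transition, whatever the covariance across trajectories. Equation (8) gives the optimal rate for short trajectories. For matched covariances with unrestricted weights and $\log M\ll T\ll M$, the asymptotic cost is exactly two.

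**Limitations and future directions.** The dimensions $p$ and $q$ are fixed. Inputs must be centered, independent across trajectories and independent of the errors, so errors that feed back into the state are not covered. The rollout guarantee is first order. We report no experiments and make no claim about trained neural networks. Extensions to nonlinear predictors and to pairings across time remain open.

## References

Anonymous. Virtual-transition temporal-difference learning for autoregressive PDE dynamics models. Submitted to *ICLR*, 2027.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

J. Bai, S. H. Choi, and Y. Liao. Feasible generalized least squares for panel data with cross-sectional and serial correlations. arXiv:1910.09004, 2020.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

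S. Daitch, J. Kelner, and D. Spielman. Fitting a graph to vector data. *ICML*, 2009.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

M. Hornstein, R. Fan, K. Shedden, and S. Zhou. Joint mean and covariance estimation with unreplicated matrix-variate data. *Journal of the American Statistical Association*, 2019.

J. Kelner, F. Koehler, R. Meka, and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

Y. Pan, J. Wen, C. Xiao, and P. Torr. An MRP formulation for supervised learning: Generalized temporal difference learning models. *Journal of Artificial Intelligence Research*, 2025.

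E. Pavez. Laplacian constrained precision matrix estimation: Existence and high dimensional consistency. *AISTATS*, 2022.

J. Soloff, A. Guntuboyina, and M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

A. Vecchia. Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society B*, 1988.

Z. Zhang, P. Ding, W. Zhou, and H. Wang. With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567, 2024.

---

The remaining proofs are arranged as follows.

1. Appendix A proves Theorem 4.2 and Theorem 4.5(a).
2. Appendix B proves Theorem 4.4 and Theorem 4.5(b).

We write $|\cdot|$ for the Euclidean norm. An event is *negligible* if its probability is at most $K(MT)^{-10}$. Rotating the outputs, we may assume $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_q)$.

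## A Proofs of the upper bounds

### A.1 Weightings as circulations

Set $z_0=0$ and $z_i=C^{1/2}\mathbf e_i$. These $M+1$ points are distinct. For $1\le i\le M$, let

$$r_i=\min_{0\le j\le M,\ j\ne i}|z_i-z_j|,\qquad r=\min_ir_i.$$

For $S\in\mathcal S$, define weights on ordered pairs of distinct indices by

$$w_{ij}=-S_{ij}\quad(i,j\ge1),\qquad w_{i0}=w_{0i}=(S\mathbf 1)_i.$$

They are nonnegative and their sum is at least $\operatorname{tr}S$. Inflow equals outflow at every vertex, so

$$\sum_{i,j}w_{ij}(\phi_j-\phi_i)=0\qquad\text{for all }\phi\in\mathbb R^{M+1}. \tag{9}$$

Let $u_i=\sum_jw_{ij}(z_j-z_i)$. For $i\ge1$, we have $u_i=-\sum_jS_{ij}z_j$ and hence $|u_i|=\sigma_i(S)$. By (9), $\sum_{i\ge0}u_i=0$. Therefore

$$\sum_{i=0}^M|u_i|\le2\|\sigma(S)\|_1. \tag{10}$$

**Lemma A.1 (The closest pair is polynomially competitive).** *Every $S\in\mathcal S$ satisfies $r^2\le4M^3V(S)$.*

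*Proof.* Let $\psi(z)=\sum_{k=0}^M|z-z_k|$. The terms with $k\ne i$ form a convex $M$-Lipschitz function. Hence there is $g_i$ with $|g_i|\le M$ such that

$$\psi(z_j)-\psi(z_i)\ge|z_j-z_i|+\langle g_i,z_j-z_i\rangle.$$

Multiply by $w_{ij}$ and sum. Equations (9) and (10) give

$$r\operatorname{tr}S\le2M\|\sigma(S)\|_1\le2M^{3/2}\|\sigma(S)\|_2.\qquad\square$$

### A.2 Fixed weightings and the initial estimate

Consider any $N\ge K$ consecutive times. The map taking an input trajectory to its first state and innovations is bounded and has a bounded inverse. Thus the covariance of $\operatorname{vec}X^i$ lies between $cI$ and $KI$.

Let $s_{ij}$ be the least singular value of $X^i-X^j$, for $0\le i<j\le M$. We claim that

$$\mathbb E(\sqrt N/s_{ij})^{36}\le K. \tag{11}$$

In law, $X^i-X^j$ is $\sqrt c$ times a standard Gaussian matrix plus an independent matrix. The squared distance of each column from the span of the others therefore dominates $c\chi^2_{N-p+1}$ stochastically. The reciprocals of these $p$ squared distances sum to the trace of the inverse Gram matrix, which is at least $s_{ij}^{-2}$. Inverse chi-square moments give (11).

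For a weighting $S$ with positive trace,

$$\widehat W_S^\top-W_\star^\top=A_S^{-1}G_S,\qquad A_S=\frac{\sum_tX_t^\top SX_t}{N\operatorname{tr}S},\qquad G_S=\frac{\sum_tX_t^\top SE_t}{N\operatorname{tr}S}. \tag{12}$$

If $S$ is deterministic, $G_S$ is centered. Since $\mathbb E[X_t^\top BX_t]=\operatorname{tr}(B)I_p$ for any fixed $B$,

$$\operatorname{Cov}(\operatorname{vec}G_S)=\frac{V(S)}N\,\Omega\otimes I_p,\qquad\big\|\,\|G_S\|_F\big\|_{L^{20}}\le K\sqrt{V(S)/N}. \tag{13}$$

The second bound is the equivalence of moments for polynomials of degree two in Gaussian variables.

**Lemma A.2 (Risk of a fixed weighting).** *If $T\ge K$ and $S\in\mathcal S$, the full-data estimator satisfies*

$$\Big(1-\frac K{\sqrt T}\Big)\frac{V(S)}T\,\Omega\otimes I_p\preceq\Sigma(\widehat W_S)\preceq\Big(1+\frac K{\sqrt T}\Big)\frac{V(S)}T\,\Omega\otimes I_p.$$

*Proof.* Take $N=T$. By (9), the symmetric part of $A_S$ is

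$$\frac1{2T\operatorname{tr}S}\sum_{i,j}w_{ij}(X^i-X^j)^\top(X^i-X^j).$$

Its least eigenvalue is at least half a weighted average of the numbers $s_{ij}^2/T$. Jensen's inequality and (11) bound the $L^8$ norm of $\|A_S^{-1}\|_2$ by $K$.

Each matrix $T^{-1}X^{i\top}X^j-\mathbf 1\{i=j\}I_p$ has $L^8$ norm at most $K/\sqrt T$. Since $\sum_{i,j}|S_{ij}|\le2\operatorname{tr}S$, the same holds for $A_S-I$. By Hölder's inequality,

$$A_S^{-1}G_S-G_S=A_S^{-1}(I-A_S)G_S$$

has $L^2$ norm at most $KT^{-1/2}\sqrt{V(S)/T}$. Combine this with (13) and $\Omega\succ0$. □

For the rest of Appendix A, assume $\sqrt\kappa\,\eta\le c$ and let $N$ be the block length. Then $5N\ge(1-K\eta)T$, and $T$ exceeds any required constant.

**Lemma A.3 (Initialization).** *Step 1 satisfies $\|W^{(0)}-W_\star\|_F\le\Lambda\hat r$ for a random variable $\Lambda$, where $\mathbb E\Lambda^{12}\le KM^2$ and $\|\hat r\|_{L^8}\le Kr$. Outside a negligible event, $\Lambda\le MT/2$ and $r/2\le\hat r\le2r$.*

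*Proof.* Let $E^i$ denote the errors of trajectory $i$ on the block, with $E^0=0$. The first claim holds with

$$\Lambda=\max_{i<j}\ \frac{\|E^i-E^j\|_F}{\sqrt N|z_i-z_j|}\cdot\frac{\sqrt N|z_i-z_j|}{\sqrt{\mathrm{RSS}_{ij}}}\cdot\frac{\sqrt N}{s_{ij}}.$$

The ratio $\mathrm{RSS}_{ij}/|z_i-z_j|^2$ is a convex combination of $q$ variables with law $\chi^2_{N-p}$. Together with (11), this shows that each of the three factors has a bounded 36th moment. Hölder's inequality and summation over pairs bound $\mathbb E\Lambda^{12}$.

Comparison with the closest pair bounds $\|\hat r\|_{L^8}$. Markov's inequality gives the tail bound for $\Lambda$. Chi-square concentration and a union bound give the bounds on $\hat r$. □

### A.3 Uniform control on one block

Let $\hat\sigma_i(S)=N^{-1/2}\|\sum_jS_{ij}E^j\|_F$. We use the following case of Liaw et al. (2016, Theorem 1.4). Let $\Xi$ be an $N\times M$ standard Gaussian matrix, $\xi$ a standard Gaussian vector, and $U\subset\mathbb R^M$ bounded. With probability at least $1-e^{-t^2}$,

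$$\sup_{u\in U}\big||\Xi u|-\sqrt N|u|\big|\le K\Big(\mathbb E\sup_{u\in U}\langle\xi,u\rangle+t\sup_{u\in U}|u|\Big). \tag{14}$$

**Lemma A.4 (Stationarity limits total overfitting).** *On a block, outside a negligible event,*

$$\big\|N^{-1}X^{i\top}X^j-\mathbf 1\{i=j\}I_p\big\|_2\le K\eta\qquad(1\le i,j\le M), \tag{15}$$

*and, simultaneously for all $S\in\mathcal S$,*

$$\|\hat\sigma(S)-\sigma(S)\|_1\le K\eta\,\|\sigma(S)\|_1, \tag{16}$$

$$\|\widehat W_S-W_\star\|_F\le K\eta\,\|\sigma(S)\|_1/\operatorname{tr}S. \tag{17}$$

*Proof.* Inequality (15) follows from concentration of Gaussian quadratic forms and a union bound.

**Cells of equal Gaussian measure.** We use the power-diagram construction of Aurenhammer et al. (1998). For $\phi\in\mathbb R^{M+1}$, define the convex sets

$$\mathcal K_i=\{x\in\mathbb R^M:\ \langle x,z_j-z_i\rangle\le\phi_j-\phi_i\text{ for all }j\},\qquad0\le i\le M.$$

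Consider the convex function

$$\phi\mapsto\mathbb E\max_j\big(\langle\xi,z_j\rangle-\phi_j\big)+\frac1{M+1}\sum_j\phi_j.$$

It is unchanged by adding a constant to $\phi$, and it is at least $-\min_j\phi_j$ when $\sum_j\phi_j=0$. It therefore has a minimizer. Ties in the maximum have probability zero, so its $i$th partial derivative is $(M+1)^{-1}-\Pr(\xi\in\mathcal K_i)$. At a minimizer, every cell thus has probability $1/(M+1)$. Fix these cells, which depend only on $C$.

Put $\rho=\sqrt{24\log(MT)}$ and $f_i(x)=\operatorname{dist}(x,\mathcal K_i)$. The function $f_i$ is convex and 1-Lipschitz. Gaussian concentration gives $(M+1)^{-1}\le\exp(-(\mathbb Ef_i(\xi))^2/2)$. Jensen's inequality and a second use of concentration yield

$$f_i(0)\le\mathbb Ef_i(\xi)\le\rho,\qquad\Pr\big(f_i(\xi)>2\rho\big)\le(MT)^{-12}. \tag{18}$$

**A bound that cancels across rows.** Let $h_i(u)=\sup_{x\in\mathcal K_i}\langle x,u\rangle$, which may be infinite, and let $\ell_i(u)=h_i(u)+2\rho|u|$. For all $x$ and $u$,

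$$\langle x,u\rangle\le h_i(u)+f_i(x)|u|. \tag{19}$$

Taking $x=0$ shows that $\ell_i(u)\ge\rho|u|$.

The definition of the cells gives $h_i(u_i)\le\sum_jw_{ij}(\phi_j-\phi_i)$. By (9), $\sum_{i\ge0}h_i(u_i)\le0$. Using (10) and $\ell_0\ge0$, we obtain

$$\sum_{i=1}^M\ell_i(u_i)\le4\rho\,\|\sigma(S)\|_1\qquad\text{for every }S\in\mathcal S. \tag{20}$$

**Concentration.** Column $o$ of $\sum_jS_{ij}E^j$ equals $-\sqrt{\omega_o}\,\Xi_ou_i$. Here $\Xi_1,\dots,\Xi_q$ are standard Gaussian matrices that do not depend on $S$ and are independent of the inputs.

The set $U_i=\{u:\ell_i(u)\le1\}$ has radius at most $1/\rho$. By (18) and (19), $\mathbb E\sup_{u\in U_i}\langle\xi,u\rangle\le2$. Apply (14) with $t=\rho$ and use positive homogeneity. Outside a negligible event,

$$\big||\Xi_ou|-\sqrt N|u|\big|\le K\ell_i(u)\qquad\text{for all }i,o,u.$$

The number $\hat\sigma_i(S)$ is a weighted quadratic mean of the numbers $|\Xi_ou_i|/\sqrt N$. Summing over $i$ and applying (20) proves (16).

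Next let $x$ be a column of $X^i$. Both vectors $\pm\Xi_o^\top x/|x|$ are standard Gaussian. By (18) and (19), outside a negligible event,

$$|x^\top\Xi_ou|\le|x|\,\ell_i(u)\qquad\text{for all such }x\text{ and all }i,o,u.$$

By (15), $|x|\le\sqrt{2N}$. Hence (20) gives $\|G_S\|_F\le K\eta\|\sigma(S)\|_1/\operatorname{tr}S$. Inequality (15) also gives $\|A_S-I\|_2\le K\eta\le1/2$. Now (12) proves (17). □

### A.4 Quality of the learned weighting

Define

$$V_\kappa=\min_{S\in\mathcal S_\kappa}V(S),\qquad V_{\rm nn}=\Big(\sum_{i=1}^Mr_i^{-2}\Big)^{-1},\qquad V_\circ=\min\{V_\kappa,V_{\rm nn}\}.$$

Lemma A.1 and the bounds $r^2/M\le V_{\rm nn}\le r^2$ give

$$V_\circ\le r^2\le4M^3V_\circ. \tag{21}$$

**Proposition A.5 (Near-optimal weighting).** *If blocks $b+1$ and $b+2$ are independent, then outside a negligible event*
$$V(\widehat S_b)\le(1+K\sqrt\kappa\,\eta)V_\circ.$$

*Proof.* Let $S_\star$ attain $V_\kappa$ and put $s=\|\sigma(S_\star)\|_2=M\sqrt{V_\kappa}$. Work on the events of Lemmas A.3 and A.4 for block $b+1$. By chi-square concentration for the $M$ fixed rows of $S_\star$, we may also assume $\|\hat\sigma(S_\star)\|_2\le(1+K\eta)s$.

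**The alternation contracts.** Let $\Delta_l=\sqrt{\kappa M}\,\|W^{(l)}-W_\star\|_F$. Every $S\in\mathcal S_\kappa$ satisfies $\sum_j|S_{ij}|\le2S_{ii}$ and $\sum_iS_{ii}^2\le\kappa M$. Since $\|X^j\|_2\le\sqrt{2N}$,

$$\Big(N^{-1}\sum_t\|SX_t(W^{(l)}-W_\star)^\top\|_F^2\Big)^{1/2}\le3\Delta_l.$$

Comparing $S^{(l)}$ with $S_\star$ in (4) therefore gives

$$\|\hat\sigma(S^{(l)})\|_2\le(1+K\eta)s+6\Delta_l. \tag{22}$$

By (16), $\|\sigma(S)\|_1\le2\sqrt M\|\hat\sigma(S)\|_2$ for every $S\in\mathcal S$. Thus (17) and (22) imply

$$\Delta_{l+1}\le K\sqrt\kappa\,\eta\,\|\hat\sigma(S^{(l)})\|_2\le K\sqrt\kappa\,\eta\,s+\Delta_l/2.$$

Lemmas A.3 and A.1 give $\Delta_0\le M^2Tr\le2M^{5/2}Ts$. Since $2^{-L}\le(MT)^{-3}$, it follows that $\Delta_L\le K\sqrt\kappa\,\eta\,s$. Write $\sigma=\sigma(\widetilde S)$ and $\hat\sigma=\hat\sigma(\widetilde S)$. From (22) and (16),

$$\|\hat\sigma\|_2\le(1+K\sqrt\kappa\,\eta)s,\qquad\|\hat\sigma-\sigma\|_1\le K\eta\sqrt M\,s. \tag{23}$$

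**The fitted rows retain the oracle's information.** Let $\lambda=M/s^2$ and define

$$\psi_i(x)=(2\lambda\widetilde S_{ii}-\lambda^2x^2)_+,\qquad x\ge0.$$

For $x>0$ we have $\psi_i(x)\le\widetilde S_{ii}^2/x^2$. Because $\widetilde S_{ii}\le\kappa$, the function $\psi_i$ is Lipschitz with constant $3\sqrt\kappa\,\lambda^{3/2}$. It vanishes identically if $\widetilde S_{ii}=0$. Hence (23) gives

$$\begin{aligned}\sum_{i:\widetilde S_{ii}>0}\frac{\widetilde S_{ii}^2}{\sigma_i^2}&\ge\sum_i\psi_i(\sigma_i)\\&\ge2\lambda M-\lambda^2\|\hat\sigma\|_2^2-3\sqrt\kappa\,\lambda^{3/2}\|\hat\sigma-\sigma\|_1\\&\ge(1-K\sqrt\kappa\,\eta)/V_\kappa.\end{aligned} \tag{24}$$

**Reweighting recovers this information.** Condition on block $b+1$ and write $v(\mathbf a)=\mathbf a^\top C\mathbf a$. For each of the at most $M(M+1)$ candidates, $\hat v(\mathbf a)/v(\mathbf a)$ is a convex combination of variables with law $\chi^2_{N-p}/(N-p)$. Outside a negligible event, all these ratios are within $K\eta$ of one.

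Every candidate for trajectory $i$ has $i$th entry one. If $v_i$ and $\hat v_i$ belong to the selected candidate, then

$$V(\widehat S_b)=\frac{\sum_iv_i/\hat v_i^2}{(\sum_i1/\hat v_i)^2}\le\frac{1+K\eta}{\sum_i\max_{\mathbf a}1/v(\mathbf a)},$$

where each maximum is over the candidates for $i$. The single-partner candidates make the last denominator at least $1/V_{\rm nn}$. The fitted candidates make it at least the left side of (24). □

### A.5 From the weighting to the estimator

**Proposition A.6 (Risk of the learned estimator).** *The estimator (5) satisfies*

$$\Sigma(\widehat W)\preceq(1+K\sqrt\kappa\,\eta)\,\frac{V_\circ}T\,\Omega\otimes I_p.$$

*If Step 2 is omitted, the same bound holds with $V_{\rm nn}$ in place of $V_\circ$.*

*Proof.* **Separating the blocks.** Two states of one input trajectory at lag $g\ge1$ have mutual information

$$-\tfrac12\log\det(I-F^gF^{g\top})\le K\|F\|_2^{2g}.$$

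By the Markov property and Pinsker's inequality, the joint law of the five blocks is within total variation $K\sqrt M\,\|F\|_2^{\eta T}$ of the product of its marginals. Since $\eta T=\log(MT)/\eta$, this is at most $K(MT)^{-10}$.

We may therefore couple the data with independent blocks so that disagreement is negligible. Until the last step, we work with the independent blocks.

**Orthogonality.** Let $\mathcal E_b$ be the event that the conclusion of Proposition A.5 holds. It is determined by blocks $b+1$ and $b+2$. Let $G_b=\mathbf 1_{\mathcal E_b}G_{\widehat S_b}$, evaluated on block $b$.

For two distinct indices modulo five, one of them, say $b$, lies outside $\{b'+1,b'+2\}$, where $b'$ is the other. Conditional on all blocks except $b$, the matrix $G_{b'}$ is fixed and $G_b$ is centered. Thus the five matrices are uncorrelated. By (13), their average $\overline G$ satisfies

$$\mathbb E\big[\operatorname{vec}\overline G\,(\operatorname{vec}\overline G)^\top\big]\preceq(1+K\sqrt\kappa\,\eta)\frac{V_\circ}{5N}\,\Omega\otimes I_p. \tag{25}$$

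**The safeguard is usually inactive.** Let $\mathcal G$ be the event on which:

- the coupling succeeds and every $\mathcal E_b$ holds;
- (15) and the final bounds of Lemma A.3 hold on every block;
- $\max_b\|G_b\|_F\le r\sqrt{MT}$.

The last condition fails with negligible probability by (13), (21) and Markov's inequality. Hence $\mathcal G^c$ is negligible.

The absolute sum of each row of $\widehat S_b$ is at most twice its diagonal entry. On $\mathcal G$, inequality (15) therefore gives $\|A_{\widehat S_b}^{-1}-I\|_2\le K\eta$. Consequently,

$$\|\overline W^\top-W_\star^\top-\overline G\|_F\le K\eta\sum_b\|G_b\|_F, \tag{26}$$

and

$$\|\overline W-W^{(0)}\|_F\le(K\sqrt{MT}+MT/2)\,\hat r\le MT\hat r.$$

So $\widehat W=\overline W$ on $\mathcal G$. By (13), the right side of (26) has $L^2$ norm at most $K\eta\sqrt{V_\circ/T}$.

**The remaining event.** On the original data, (5) always gives $\|\widehat W-W_\star\|_F\le(\Lambda+MT)\hat r$. By Lemma A.3, this has $L^4$ norm at most $KMTr$. Cauchy–Schwarz and (21) yield

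$$\mathbb E\big[\|\widehat W-W_\star\|_F^2\,\mathbf 1_{\mathcal G^c}\big]\le K(MT)^{-3}r^2\le KV_\circ/T^3.$$

Apply Minkowski's inequality to each fixed linear functional of $\widehat W-W_\star$, using this bound, (25) and (26). The claim follows from $\Omega\succ0$ and $5N\ge(1-K\eta)T$.

If Step 2 is omitted, the last part of the proof of Proposition A.5 gives its conclusion with $V_{\rm nn}$. This quantity also satisfies (21), so the argument is unchanged. □

*Proof of Theorem 4.2.* For $S\in\mathcal S_\kappa$ we have $V_\circ\le V(S)$. Combine Proposition A.6 with the lower bound in Lemma A.2. □

*Proof of Theorem 4.5(a).* Take $S=C^{-1}$. The weights $w_{ij}$ are then symmetric conductances on $\{0,\dots,M\}$, and $S$ is their Laplacian with row and column $0$ removed. The network is connected because $S\succ0$. Its effective resistances are $|z_i-z_j|^2$.

Draw a spanning tree with probability proportional to the product of its conductances. By Kirchhoff's formula, edge $\{i,j\}$ is present with probability $w_{ij}|z_i-z_j|^2$ (Lyons and Peres, 2016, Chapter 4). Root the tree at $0$ and let $\operatorname{pa}(i)$ be the parent of $i$. Then

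$$\frac12\operatorname{tr}S\le\sum_{i<j}w_{ij}=\mathbb E\sum_{i=1}^M\frac1{|z_i-z_{\operatorname{pa}(i)}|^2}\le\sum_{i=1}^Mr_i^{-2}.$$

Thus $V_{\rm nn}\le2/\operatorname{tr}C^{-1}=2V(C^{-1})$. Apply Proposition A.6 with $\kappa=1$, and then Lemma A.2. □

## B Proofs of the lower bounds

### B.1 Reduction to the information in a mixture

Put $\nu=Tq$ and let $\varepsilon_i=\operatorname{vec}(E^i\Omega^{-1/2})\in\mathbb R^\nu$, now using all $T$ times. Given $C$, the $\nu$ coordinate slices of $(\varepsilon_1,\dots,\varepsilon_M)$ are independent $\mathcal N(0,C)$ vectors.

Draw $C$ from a finitely supported prior. Let $f$ be the resulting mixture density of the errors, and define

$$J_i=\nu^{-1}\,\mathbb E|\nabla_{\varepsilon_i}\log f|^2.$$

A marginal score is the conditional expectation of a joint score. Revealing auxiliary variables therefore gives an upper bound on $J_i$.

**Lemma B.1 (Mixture bound).** *Let $T\ge K$, and choose $S_C\in\mathcal S$ for each $C$ in the support of the prior. Suppose $\operatorname{tr}\Sigma(W')\le R\operatorname{tr}\Sigma(\widehat W_{S_C})$ for all these $C$ and all $W_\star$. Then*

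$$R\ge\frac{1-K/\sqrt T}{\mathbb E[V(S_C)]\,\sum_iJ_i}.$$

*Proof.* The density $f$ is invariant under a common orthogonal transformation of the $\varepsilon_i$. Hence $\nabla_{\varepsilon_i}\log f$ has second-moment matrix $J_iI_\nu$. In the mixture model, the score for entry $(o,k)$ of $W_\star$ is

$$-\omega_o^{-1/2}\sum_{i,t}(X_t)_{ik}\,\partial_{\varepsilon_{i,t,o}}\log f.$$

Input trajectories are centered, mutually independent and independent of the errors. The score therefore has variance $T\sum_iJ_i/\omega_o$.

Give the entries of $W_\star$ independent $\mathcal N(0,v)$ priors. The van Trees inequality bounds Bayes MSE below by the reciprocal of the sum of the model and prior informations (Gill and Levit, 1995). Apply it to each entry, conditional on the others. The total Bayes MSE is at least

$$p\sum_{o=1}^q\Big(T\sum_iJ_i/\omega_o+1/v\Big)^{-1},$$

which tends to $p/(T\sum_iJ_i)$ as $v\to\infty$. By the hypothesis and Lemma A.2, the same Bayes MSE is at most $R(1+K/\sqrt T)\,p\,\mathbb E[V(S_C)]/T$. □

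### B.2 A prior with hidden partners

Divide the trajectories into $k$ groups of $m\ge2$ *hubs* and $n=M-km$ *leaves*. Each leaf independently chooses one uniformly random parent from each group. For independent standard Gaussian vectors $\zeta_h,\xi_j\in\mathbb R^\nu$, set

$$\varepsilon_h=\zeta_h/\sqrt\kappa\quad\text{for hubs},\qquad\varepsilon_j=\xi_j+\tau\sum_{h\text{ parent of }j}\zeta_h\quad\text{for leaves}. \tag{27}$$

Each assignment of parents determines a positive-definite $C$. Let $\bar n=n/m$ be the mean number of children of a hub, and put $\beta=\tau^2\bar n$.

**Lemma B.2 (Hidden partners carry little information).** *If $\tau^2\le1/8$, then*

$$\sum_iJ_i\le n+\kappa km(1+\beta\theta),\qquad\theta=\Big(\frac{3e^{4\nu\tau^2}}{m-1}\Big)^{1/2}.$$

*Proof.* Revealing all parents gives $J_j\le1$ for every leaf.

For a hub $h$, reveal the parents in the other groups and subtract their contributions. Leaf $j$ becomes $y_j=\xi_j+\tau\zeta_{h_j}$, where $h_j$ is its parent in the group of $h$. Let $\pi_h(y_j)$ be the posterior probability that $h_j=h$, given $y_j$ and all the $\zeta$'s. The score in $\varepsilon_h$ is

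$$\sqrt\kappa\Big(-\zeta_h+\tau\sum_j\pi_h(y_j)(y_j-\tau\zeta_h)\Big).$$

Given the $\zeta$'s, the summands are independent. They are centered because each is a multiple of the score of a conditional density.

For a generic leaf, let $h^*$ be its true parent. The definition of $\pi_h$, symmetry and Cauchy–Schwarz give

$$\mathbb E\big[\pi_h^2\,|y-\tau\zeta_h|^2\big]=\frac1m\,\mathbb E\big[\pi_{h^*}|\xi|^2\big]\le\frac\nu m\sqrt{3\,\mathbb E\pi_{h^*}}.$$

Thus $J_h\le\kappa(1+\beta\sqrt{3\,\mathbb E\pi_{h^*}})$.

Let $L_h=\exp(-|y-\tau\zeta_h|^2/2)$. The inequality between the harmonic and arithmetic means gives

$$\pi_{h^*}\le\frac{L_{h^*}}{\sum_{h\ne h^*}L_h}\le\frac1{(m-1)^2}\sum_{h\ne h^*}\frac{L_{h^*}}{L_h},$$

where the sums run over the group. Each ratio has expectation

$$\mathbb E\exp(\tau^2|\zeta_{h^*}-\zeta_h|^2)=(1-4\tau^2)^{-\nu/2}\le e^{4\nu\tau^2}.$$

Hence $3\,\mathbb E\pi_{h^*}\le\theta^2$. □

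### B.3 Proof of Theorem 4.4

The hypothesis $K\le T\le M^{1/3}$ lets us take both $T$ and $M$ sufficiently large.

**Part (a).** In (27), choose

$$a=\frac1{64\sqrt q}\min\Big\{1,\sqrt{\frac{\kappa\log M}T}\Big\},\quad\tau=\frac a{\sqrt\kappa},\quad k=\Big\lfloor\frac1{64a}\Big\rfloor,\quad m=\Big\lfloor\frac M{2\kappa k}\Big\rfloor.$$

Then $1/128\le ka\le1/64$ and $\kappa k\le KM^{1/3}$, so $m\ge cM^{2/3}$. It follows that

$$\frac M4\le\kappa km\le\frac M2,\qquad\kappa k\le\bar n\le4\kappa k\le m,\qquad\frac a{128}\le\beta\le\frac a{16}.$$

Also $4\nu\tau^2\le\frac14\log M$, so $\theta\le1/48$. With $Z=n+\kappa km$, Lemma B.2 gives

$$\sum_iJ_i\le Z(1+\beta/48). \tag{28}$$

We now construct the oracle's weighting. Let $n_{hh'}$ count the common children of hubs $h$ and $h'$, and put $n_h=n_{hh}$. Call $h$ *active* if $an_h\le\kappa$.

Let $S$ have diagonal entries $1$ on leaves and $\kappa$ on hubs. Set $S_{hj}=S_{jh}=-a$ whenever $h$ is an active parent of $j$, and set all other entries to zero. The row sums are nonnegative and $\operatorname{tr}S=Z\ge M$. Thus $MS/Z\in\mathcal S_\kappa$.

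Substitution in (27) gives the row variances:

$$\sigma_i(S)^2=\begin{cases}1+\tau^2\,\#\{\text{inactive parents of }i\},&i\text{ a leaf},\\ \kappa\big(1-\tau^2n_i+\tau^4\sum_{h'}n_{ih'}^2\big),&i\text{ an active hub},\\ \kappa,&i\text{ an inactive hub}.\end{cases}$$

Summing and using $\kappa\ge1$,

$$\|\sigma(S)\|_2^2\le Z-\kappa\tau^2\sum_hn_h+2\kappa\tau^2\sum_{h\text{ inactive}}n_h+\kappa\tau^4\sum_{h,h'}n_{hh'}^2. \tag{29}$$

Since $n_h$ is binomial with mean $\bar n\ge1$, we have $\mathbb En_h^2\le2\bar n^2$. Hence

$$\mathbb E\big[n_h\mathbf 1\{an_h>\kappa\}\big]\le2a\bar n^2/\kappa\le8ak\bar n\le\bar n/8.$$

Distinct hubs in one group have no common children. For hubs in different groups, $n_{hh'}$ is binomial with mean $\bar n/m\le1$. Therefore

$$\sum_{h'}\mathbb En_{hh'}^2\le2\bar n^2+2k\bar n\le4\bar n^2.$$

Taking expectations in (29) and using $\kappa km\ge Z/6$,

$$\mathbb E\|\sigma(S)\|_2^2\le Z-\kappa km\,\beta\,(1-\tfrac14-4\beta)\le Z(1-\beta/12).$$

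Thus $\mathbb EV(S)\le(1-\beta/12)/Z$. Lemma B.1 and (28) imply

$$\mathcal R_\kappa\ge(1-K/\sqrt T)(1+\beta/16).$$

Finally, $\beta\sqrt T\ge c\min\{\sqrt T,\sqrt{\log M}\}$ exceeds any required constant. Hence $\mathcal R_\kappa\ge1+\beta/32$, which proves (a).

**Part (b).** Use (27) with $\kappa=M$, $k=1$, $m=\lfloor\sqrt M\rfloor$ and $\tau^2=1/\nu$. Then $\beta\ge cM^{1/6}$, $\theta\le KM^{-1/4}$, and $a=\tau\sqrt M\ge1$.

Set $S_{jj}=1$ on leaves and $S_{hh}=an_h$ on hubs. Set $S_{hj}=S_{jh}=-1$ for each parent and child, with all other entries zero. This matrix lies in $\mathcal S$ and has trace at least $an$.

Hub $h$ has row variance $n_h$, and each leaf has row variance at most $2$. Hence

$$V(S)\le\frac3{a^2n}=\frac3{Mm\beta}.$$

Lemma B.2 gives $\sum_iJ_i\le Mm(2+\beta\theta)$. By Lemma B.1,

$$\mathcal R_M\ge\frac{c\beta}{2+\beta\theta}\ge cM^{1/6}.\qquad\square$$

### B.4 Proof of Theorem 4.5(b)

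Use one hub $h$ and $n=M-1$ leaves. We may assume $\nu\le n/64$, since otherwise the claim is trivial for large $K$. Put

$$\alpha=(\nu/n)^{1/6},\qquad v=(n\nu)^{-1/2}.$$

Then $\alpha\le1/2$ and $\nu v\le1$. Draw independent labels $g_j\sim\operatorname{Bernoulli}(\alpha)$. Let $\varepsilon_h,\xi_j\sim\mathcal N(0,I_\nu)$ and $\zeta\sim\mathcal N(0,vI_\nu)$, all independent, and set

$$\varepsilon_j=\varepsilon_h+g_j\zeta+\xi_j.$$

**The oracle's information.** Given the labels, put $g=\sum_jg_j$. Then

$$x^\top C^{-1}x=x_h^2+\sum_j(x_j-x_h)^2-\frac{\big(\sum_jg_j(x_j-x_h)\big)^2}{g+1/v}.$$

All off-diagonal entries of $C^{-1}$ are nonpositive and $C^{-1}\mathbf 1=\mathbf e_h$, so $C$ is matched. Moreover,

$$\operatorname{tr}C^{-1}=1+2n-\frac{g+g^2}{g+1/v}\ge2n-g.$$

Since $0\le g\le n$,

$$\mathbb EV(C^{-1})\le\mathbb E\frac1{2n-g}\le\mathbb E\frac{1+g/n}{2n}=\frac{1+\alpha}{2n}. \tag{30}$$

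**The learner's information.** Revealing $\zeta$ and the labels gives $J_j\le1$ for each leaf.

For the hub, reveal only $\mu=\varepsilon_h+\alpha\zeta$. Then $\zeta=(\mu-\varepsilon_h)/\alpha$, and

$$y_j=\varepsilon_j-\mu=(g_j-\alpha)\zeta+\xi_j.$$

Let $f_\zeta$ be the density of $y_j$ given $\zeta$. In the joint density of $(\varepsilon_h,\mu,(\varepsilon_j)_j)$, the score in $\varepsilon_h$ is

$$-\varepsilon_h+\frac\zeta{\alpha v}-\frac1\alpha\sum_js_j,$$

where

$$s_j=\nabla_\zeta\log f_\zeta(y_j)=y_j\,\mathbb E[g_j-\alpha\mid y_j,\zeta]-\zeta\,\mathbb E[(g_j-\alpha)^2\mid y_j,\zeta].$$

Given $\zeta$, the vectors $s_j$ are independent and centered.

The posterior log-odds of $g_j$ differ from the prior log-odds by $\langle y_j,\zeta\rangle-(1-2\alpha)|\zeta|^2/2$. The logistic function is 1-Lipschitz, so

$$\big|\mathbb E[g_j-\alpha\mid y_j,\zeta]\big|\le|\langle y_j,\zeta\rangle|+|\zeta|^2.$$

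Because $\nu v\le1$, the right side has $L^4$ norm at most $K\sqrt{\nu v}$. The $L^4$ norm of $|y_j|$ is at most $K\sqrt\nu$. Hence $\mathbb E|s_j|^2\le K\nu^2v$, and

$$J_h\le K\Big(1+\frac1{\alpha^2v}+\frac{n\nu v}{\alpha^2}\Big)\le K\alpha^{-2}\sqrt{n\nu}=K\alpha n.$$

Thus $\sum_iJ_i\le n(1+K\alpha)$. Apply Lemma B.1 with $S_C=C^{-1}$ and use (30). The worst-case ratio of any estimator is at least

$$\frac{2(1-K/\sqrt T)}{(1+\alpha)(1+K\alpha)}\ge2-K(T/M)^{1/6}-KT^{-1/2}.\qquad\square$$
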